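# Characterizing Two-Hop Node Pairs When Degrees Are Known

Claude

*Autonomous unpublished manuscript*

Pairs of users with a mutual friend are a basic object in the measurement of homophily. The existing weighted method for sampling them uses a table of node degrees, but only to set its sampling weights. We ask how much such a table is worth.

We consider connected graphs with $n$ nodes, in which a query returns a node's profile and entire neighbor list, and only queries are charged. The task is to estimate, to a small constant accuracy, the number of two-hop pairs and the distribution of any pair property computable by querying the two nodes. With exact degrees, the worst-case cost is $\Theta(n^{2/5})$ queries. With degrees known up to a factor $1+\delta$, where $\delta\le1/2$, it is $\Theta(n^{2/5}+\sqrt{\delta n})$. We also give matching bounds in terms of the numbers of nodes, edges and two-hop pairs. For connected regular graphs the cost is $\Theta(n^{2/5})$ with no table at all.

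Our main tool estimates the size of a union of $N$ sets of known sizes, when an operation returns a whole set or all the sets containing an element. At small constant accuracy it uses $O(N^{2/3})$ operations, which is optimal.

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Graph sampling, node pairs, query complexity, union of sets

## 1. INTRODUCTION

Online social networks (OSNs) limit the rate at which their users can be queried, so their statistics are usually estimated by sampling. Wang et al. [2015] studied this problem for the set $\mathbf S^{(2)}$ of node pairs with a mutual neighbor. Two applications motivate it.

- *Homophily beyond direct ties.* The similarity of the pairs in $\mathbf S^{(2)}$ shows whether friends of friends share interests.
- *Recommendation reach.* The size of $\mathbf S^{(2)}$ measures how many candidates are available to a recommender based on mutual friends.

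Their independent weighted vertex sampling (IWVS) method stores the degrees of all nodes. It draws a node $x$ with probability proportional to $d_x(d_x-1)$ and then draws two neighbors of $x$. Its guarantee requires a number of samples proportional to $\bar m$, the average number of mutual neighbors of a pair in $\mathbf S^{(2)}$. For a graph with $n$ nodes, $m$ edges and $T=|\mathbf S^{(2)}|$, we have $\bar m=O(m/\sqrt T)$, and $\bar m$ can be of order $n$.

In this paper we ask: *what is the best possible use of the degree table, and how precise does the table need to be?* For sampling weights, degrees known up to a constant factor are as good as exact ones. Precise degrees, however, have a second use. Suppose that we have discovered a set $C$ of nodes. By querying a few random members of $C$, we estimate for every node $x$ at once how many neighbors it has in $C$. Subtracting this from $d_x$ tells us how many new nodes a query to $x$ would reveal, before we pay for it. Our contributions are as follows.

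1) We turn this observation into an unbiased method for unions of sets, called *residual sampling* (RS). With exact degrees, it leads to constant-accuracy estimates of $T$ and of pair statistics over connected graphs using
$$O\Big(\min\big\{(m/\sqrt T)^{2/3},\ (nm/T)^{2/5},\ n^2/T\big\}\Big)=O(n^{2/5})$$
neighbor-list queries. We extend the bound to approximate degrees.

2) We prove matching lower bounds at small constant accuracy, for all orders of magnitude of $n$, $m$ and $T$ and every relative precision $\delta\le1/2$. In the worst case, a table with constant relative error still requires $\Omega(\sqrt n)$ queries. A table with relative error $n^{-1/5}$ is as useful as an exact one.

Section 2 defines the model. Section 3 presents RS, and Section 4 applies it to node pairs. Section 5 gives the lower bound, and Section 6 derives consequences. Section 7 discusses earlier work, and Section 8 closes the paper. Proofs are collected in the Appendix.

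## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$, $n\ge3$, and $m$ edges. Write $\Gamma(v)$ for the set of neighbors of $v$, and $d_v=|\Gamma(v)|$. The two-hop set consists of ordered pairs:
$$\mathbf S^{(2)}=\{[u,v]:u\ne v,\ \Gamma(u)\cap\Gamma(v)\neq\emptyset\},\qquad T=|\mathbf S^{(2)}|.$$
If $[v,u]\in\mathbf S^{(2)}$, we call $u$ a *partner* of $v$. Let $D(v)$ be the number of partners of $v$, so that $\sum_vD(v)=T$. We always have $m\le T<n^2$ (Lemma A.1).

A method knows $n$, $m$ and a number $\delta\in[0,1/2]$. It has two sources of information.

- **Degree table.** It reads for free a *$\delta$-table*, which is a list of integers $\hat d_v$ with $d_v\le\hat d_v\le(1+\delta)d_v$.
- **Node queries.** At unit cost it obtains $\Gamma(v)$ and the profile of any chosen node $v$.

Computation is not charged. Let $F(u,v)$ be any property determined by the replies for $u$ and $v$, such as their number of common interests or mutual neighbors. Let $T_k$ be the number of pairs in $\mathbf S^{(2)}$ on which $F$ takes its $k$-th value, and let $\boldsymbol\omega=(T_k/T)_k$. Estimates are *$\epsilon$-accurate* if
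$$|\hat T-T|\le\epsilon T\quad\text{and}\quad\|\hat{\boldsymbol\omega}-\boldsymbol\omega\|_2\le\epsilon .$$

Our bounds are expressed through $q(t)=\min\{q_1,q_2,q_3\}$, where
$$q_1=\max\Big\{\Big(\frac m{\sqrt t}\Big)^{2/3},\frac{\delta m}{\sqrt t}\Big\},\qquad
q_2=\max\Big\{\Big(\frac{nm}t\Big)^{2/5},\Big(\frac{\delta nm}t\Big)^{1/2}\Big\},\qquad
q_3=\frac{n^2}t .$$
Define the increasing function $\lambda(x)=\min\{x^{3/2},x/\delta\}$, with $x/0=\infty$. Then
$$\lambda(q_1)=m/\sqrt t,\qquad q_2\,\lambda(q_2)=nm/t.\tag{1}$$

## 3. RESIDUAL SAMPLING

### 3.1. Basic Operations

Let $A_1,\dots,A_N$ be unknown finite sets with union $U$, and suppose that we know numbers $a_i\ge|A_i|$. Sets with $a_i=0$ are discarded. Two operations have unit cost.

- *Opening* $A_i$ returns its elements.
- *Probing* an element $e$ of an opened set returns $I(e)=\{i:e\in A_i\}$.

### 3.2. Sampling From a Union of Sets

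RS passes over the sets once and maintains the union $C$ of those it has opened. Each element entering $C$ is marked with probability $\theta$, and marked elements are probed. The marks give an estimate $\hat r_i$ of the *residual* $|A_i\setminus C|$, with random error of order $\sqrt{a_i/\theta}$. RS opens $A_i$ with probability proportional to the estimate plus this error scale, capped at one.

**Algorithm 1: RS.** The parameters are $\theta\in(0,1]$ and $\tau>0$. Initially $C=\emptyset$, and all counters $k_i$ and weights $Z_e$ are zero. For $i=1,\dots,N$:

1. Set $\hat r_i=\max\{a_i-k_i/\theta,\,0\}$ and $p_i=\min\{1,\ (\hat r_i+\sqrt{a_i/\theta})/\tau\}$.
2. With probability $1-p_i$, skip to the next $i$. Otherwise open $A_i$, let $R=A_i\setminus C$, and add $R$ to $C$.
3. Mark each $e\in R$ independently with probability $\theta$. Probe each newly marked $e$, and increment $k_j$ for all $j\in I(e)$.
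4. If $R\ne\emptyset$, draw a uniform $e\in R$ and probe it. Set $Z_e=|R|/p_i$ if $i=\max I(e)$, and $Z_e=|R|$ otherwise.

Step 4 divides by $p_i$ only at an element's last chance of being discovered. This removes the bias even though the opening probabilities are chosen adaptively.

**THEOREM 3.1.** *Let $Z=\sum_eZ_e$. Then $\mathrm E[Z_e]=1$ for every $e\in U$, and*
$$\mathrm E[Z^2]\le5|U|^2+2\tau|U|.\tag{2}$$
*The expected number of operations is at most*
$$3\theta|U|+\frac2\tau\sum_{i}\Big(3\sqrt{a_i/\theta}+a_i-|A_i|\Big).\tag{3}$$

## 4. NODE PAIR SAMPLING BASED ON RS

We first assume a guess $t\in[m,n^2]$ for $T$. We present three methods, one for each term of $q(t)$. Each assigns random weights to pairs in $\mathbf S^{(2)}$.

### 4.1. Sampling From Centers

The set $\mathbf S^{(2)}$ is the union of the sets
$$A_x=\{[u,v]:u,v\in\Gamma(x),\ u\ne v\},\qquad x\in V.$$
One query opens $A_x$. Two queries probe $[u,v]$, because $I([u,v])=\Gamma(u)\cap\Gamma(v)$. **Method 1** runs RS on these sets with $a_x=\hat d_x(\hat d_x-1)$, $\tau=t$ and $\theta=(m/t^2)^{2/3}$.

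### 4.2. Sampling From Endpoints

**Method 2** is used only when $q_2\le q_1$. Put
$$b=q_2,\qquad\rho=b/n,\qquad\sigma=1/(\rho t).$$
By (1), $\lambda(b)\le m/\sqrt t$, and hence $b\ge n/\sqrt t$. Since $t\ge m$, we also have $b\le\sqrt n$. Therefore
$$\rho^{-2}\le t,\qquad\sigma\le\rho\le1,\qquad b\rho\le1.\tag{4}$$

Draw four independent node sets and query all their members. Each node belongs independently to each of $Q_0,Q_1,Q_2$ with probability $\rho$, and to $Q_3$ with probability $\sigma$. Call a node *heavy* if it has a partner in $Q_0$, and *light* otherwise. We can decide this for any queried node by intersecting neighbor lists.

*Pairs of two heavy nodes.* Give weight $\rho^{-2}$ to each such pair $[u,v]\in\mathbf S^{(2)}$ with $u\in Q_1$ and $v\in Q_2$.

*Other pairs.* For each light $v\in Q_3$ and each $x\in\Gamma(v)$, define
$$A_{v,x}=\{[v,u]:u\in\Gamma(x)\setminus\{v\}\},\qquad a_{v,x}=\hat d_x-1.$$
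A query to $x$ opens this set, and a query to $u$ probes $[v,u]$. Run RS once on all these sets together, with $\tau=1/\rho$ and $\theta=b\rho$. Give weight $Z_{[v,u]}/\sigma$ to $[v,u]$. If $u$ is heavy, give the same weight to $[u,v]$.

**Method 3** is plain rejection sampling. It draws and queries $\lceil q_3\rceil$ independent uniform elements of $V\times V$. Each draw that lies in $\mathbf S^{(2)}$ receives weight $n^2/\lceil q_3\rceil$.

A *run at $t$* is an execution of Method $j$, for an index $j$ with $q_j=q(t)$.

**THEOREM 4.1.** *In a run at any $t\in[m,n^2]$, each pair in $\mathbf S^{(2)}$ has expected weight one, and both nodes of every pair with positive weight have been queried. If $t\ge T$, the total weight has second moment $O(t^2)$, and the expected number of queries is $O(q(t))$.*

### 4.3. Estimating Pair Statistics

Try the guesses $t=n^2,n^2/2,\dots$ as long as $t\ge m$. For each guess, average the total weights of $L$ runs, where $L$ is a large absolute constant. Accept the first guess whose average is at least $t/4$. If there is none, take $t=m$.

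Then perform $\lceil L'/\epsilon^2\rceil$ fresh runs at $t$, for another absolute constant $L'$. Let $\hat T_k$ be the average, over these runs, of the total weight of pairs on which $F$ takes its $k$-th value. Output $\hat T=\sum_k\hat T_k$ and $\hat\omega_k=\hat T_k/\hat T$, choosing $\hat{\boldsymbol\omega}$ arbitrarily if $\hat T=0$.

**THEOREM 4.2.** *For every connected $G$ with $n\ge 3$, every $\delta$-table with $\delta\le 1/2$, and every $\epsilon\in(0,1)$, the counts $\hat T_k$ and $\hat T$ are unbiased. With probability at least $2/3$, the method makes $O(q(T)/\epsilon^2)$ queries and its output is $\epsilon$-accurate.*

## 5. LOWER BOUND

The following theorem shows that every term of $q$ is necessary. It holds already for the mutual neighbor count, one of the statistics measured by Wang et al. [2015].

**THEOREM 5.1.** *There are absolute constants $\epsilon_0,c_0,q_0>0$ with the following property. Let $\delta\in[0,1/2]$ and $n\le m\le t\le n^2$, with $q(t)\ge q_0$. There is a family of connected graphs that have the same number $\Theta(n)$ of nodes, the same number $\Theta(m)$ of edges, a common $\delta$-table, and $T=\Theta(t)$. No randomized adaptive method with at most $c_0q(t)$ queries solves either of the following tasks with probability $2/3$ on every member of the family:*

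*(a) estimate $T$ within $\epsilon_0T$;*

*(b) estimate within $\epsilon_0$ the fraction of pairs in $\mathbf S^{(2)}$ with exactly two mutual neighbors.*

In the construction, a constant fraction of the pairs are joined only through a few hidden nodes. These nodes have extra edges, which an exact table would reveal. We compensate by removing equally many of their edges to a dense random part of the graph. Lemma A.2 shows that this deficit is lost in the sampling noise.

## 6. APPLICATIONS

In this section $\epsilon>0$ is a sufficiently small constant. The *cost* of a task is the least number of queries or operations that gives $\epsilon$-accuracy with probability $2/3$ on every input.

### 6.1. The Value of Precision

**THEOREM 6.1.** *Given a $\delta$-table with $\delta\le1/2$, the cost of characterizing $\mathbf S^{(2)}$ is $\Theta(n^{2/5}+\sqrt{\delta n})$ over connected graphs with at most $n$ nodes. It is $\Theta(m^{1/3}+\delta\sqrt m)$ over connected graphs with at most $m$ edges.*

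Thus the precision needed to obtain the full worst-case benefit of the table is of order $n^{-1/5}$ in terms of nodes, and $m^{-1/6}$ in terms of edges.

### 6.2. Regular Graphs

The exponent $2/5$ also arises when no table is supplied.

**THEOREM 6.2.** *With node queries alone, the cost of characterizing $\mathbf S^{(2)}$ over connected regular graphs with at most $n$ nodes is $\Theta(n^{2/5})$. The same holds for estimating $T$ alone.*

### 6.3. Unions of Sets

Consider estimating the combined audience of $N$ accounts whose follower counts are displayed. Opening a set lists an account's followers. Probing an element lists the accounts that a user follows.

**THEOREM 6.3.** *With the operations of Section 3.1, the cost of estimating the size of a union of at most $N$ sets of exactly known sizes, within relative error $\epsilon$, is $\Theta(N^{2/3})$.*

## 7. RELATED WORK

Wang et al. [2015] formulated the characterization of $\mathbf S^{(2)}$ and gave estimators based on weighted sampling and random walks, without lower bounds. Wang et al. [2019] observed that several OSNs display the degrees of a queried node's neighbors. They used this neighborhood information to reweight estimators of node and edge label densities.

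Estimating $T$ amounts to estimating the number of off-diagonal nonzeros in a Boolean matrix product. Cohen [1997] and Amossen et al. [2010] give fast sketches that read the input, and the latter also analyze independent sampling of the two endpoints, which we use for heavy pairs. Hu and Huang [2026] study sampling and counting for the related join-project queries, with access to individual tuples.

Barriers of order $\sqrt n$ are familiar from average degree estimation [Feige 2006; Goldreich and Ron 2008]. Tětek and Thorup [2022] study edge sampling and counting with full neighbor lists. Beretta et al. [2025] estimate the average degree with $\tilde\Theta(n^{1/5})$ such queries when random edges are also available and $n$ is known. An exact degree table makes edge counting trivial, but it does not determine $T$. Separating heavy from light nodes and halving a guess are standard devices in this literature [Goldreich and Ron 2008; Eden et al. 2017].

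Karp et al. [1989] estimate a union of $N$ sets with $O(N/\epsilon^2)$ size, sampling and membership queries. Bringmann et al. [2024] prove this optimal for those queries, which are weaker than our operations. Assigning each element to one canonical set comes from Karp et al., and maintaining a random sample of a growing union appears in [Meel et al. 2021]. The two-row conditioning in Lemma A.2 is used in Markov chains for matrices with fixed margins [Verhelst 2008]. We are not aware of earlier versions of RS, or of the bounds $N^{2/3}$ and $n^{2/5}$ for these problems.

## 8. CONCLUSIONS

We determined, up to constant factors and at small constant accuracy, the worst-case number of queries needed to characterize two-hop pairs given a degree table. Precise degrees give a polynomial saving because they reveal how much of a neighbor list is still undiscovered.

Our optimality statements concern the worst graph with given $n$, $m$ and $T$. On a particular graph with small $\bar m$, IWVS may be cheaper. The optimal dependence on $\epsilon$ remains open, as does the cost when long neighbor lists must be read page by page.

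## Appendix

**LEMMA A.1.** *For a connected graph with $n\ge3$, we have $T\ge m$ and $\sum_xd_x^2\le3m\sqrt T$.*

*Proof.* Since $D(v)\ge d_x-1$ for every $x\in\Gamma(v)$, averaging over $x$ gives
$$T\ge\sum_{(v,x)\in E}\Big(\frac{d_x}{d_v}+\frac{d_v}{d_x}\Big)-n\ge2m-n.$$
This suffices if $m\ge n$. Otherwise $G$ is a tree and is not regular, so the last inequality is strict and $T>m-1$.

The maximum degree $\Delta\ge2$ satisfies $\Delta^2\le2\Delta(\Delta-1)\le2T$. Hence $\sum_xd_x^2\le2m\Delta\le3m\sqrt T$. ∎

**LEMMA A.2.** *Let $K\ge4$ and $h\ge\max\{4,\sqrt K\}$ be even integers, let $g\ge K$ be an integer, and let $s=hg$. Choose $J$ uniformly from $\{1,\dots,K\}$. Then choose $X$ uniformly among the $K\times s$ binary matrices in which:*

- *row $J$ has sum $s/2-g$, and all other rows have sum $s/2$;*
- *the first $g$ columns have sum $K/2-1$, and all other columns have sum $K/2$.*

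*A method that adaptively reads at most $B\le K/4000$ entire rows or columns reads row $J$ with probability less than $1/4$.*

*Proof.* Such matrices exist. Let half the rows, including row $J$, indicate the first $s/2$ columns, and let the other rows indicate the remaining columns. Then erase the first $g$ ones of row $J$.

We may assume that the method is deterministic and that $B\ge1$. Write $P_i$ and $\mathrm E_i$ for probability and expectation given $J=i$. Let $\mathcal R_i$ be the event that row $i$ is read. For $i\ne j$, let $\mathcal R_{ij}$ be the event that row $i$ is read while row $j$ is still unread. Let $\kappa=\kappa_{ij}$ be the number of columns in which the two rows differ. We claim that
$$\mathrm E_i[\kappa\,\mathbf 1(\mathcal R_{ij})]\le\mathrm E_j[\kappa\,\mathbf 1(\mathcal R_{ij})]+3g\sqrt B+4B.\tag{5}$$

Condition on all other rows and on the sum of rows $i$ and $j$. These data determine $\kappa$. They have the same law under $P_i$ and $P_j$, because exchanging the two rows maps one measure to the other. On the $\kappa$ differing columns, row $i$ is then a uniform subset of size $(\kappa-g)/2$ under $P_i$, and of size $(\kappa+g)/2$ under $P_j$.

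The event $\mathcal R_{ij}$ is decided by at most $B$ adaptively chosen entries of this subset. By exchangeability, its two conditional probabilities differ by at most the total variation distance between $B$ draws without replacement from the two corresponding urns.

If $\kappa<2g+4B$, then $\kappa$ times the difference is at most $2g+4B$. Otherwise, before each draw, the probability $p'$ of a one under $P_j$ lies in $[1/4,3/4]$. The corresponding probability $p$ under $P_i$ satisfies $|p-p'|\le4g/(3\kappa)$. The Kullback–Leibler divergence of that draw is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{10g^2}{\kappa^2}.$$
By the chain rule and Pinsker's inequality, the total variation distance is at most $3g\sqrt B/\kappa$. This proves (5).

Every column has at least $K/2-1\ge K/4$ entries of each value. Thus $\sum_{j\ne i}\kappa_{ij}\ge sK/4$. We also have $\mathcal R_i\subseteq\mathcal R_{ij}\cup\mathcal R_j$, $\mathcal R_{ij}\subseteq\mathcal R_i$, and $\kappa_{ij}\le s$. Therefore
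$$\frac{sK}4\sum_iP_i(\mathcal R_i)\le\sum_{i\ne j}\Big(sP_i(\mathcal R_j)+sP_j(\mathcal R_i)+3g\sqrt B+4B\Big)\le2sKB+K^2(3g\sqrt B+4B).$$
Dividing by $sK^2/4$ and using $s\ge K$, the probability of reading row $J$ is at most
$$\frac{8B}K+\frac{12\sqrt B}h+\frac{16B}s\le\frac{24B}K+12\sqrt{\frac BK}<\frac14.\qquad∎$$

### A.1. Proof of Theorem 3.1

Let $C_i$ be the set $C$ just before iteration $i$, and let $\mathcal F_i$ be the history at that time. Put $r_i=|A_i\setminus C_i|$ and $\eta_i=\sqrt{a_i/\theta}$. Define
$$\xi_i=\sum_{e\in A_i\cap C_i}\Big(\frac{\mathbf 1(e\text{ is marked})}\theta-1\Big).$$
Each mark is drawn after its element enters $C$, independently of the past. Hence $\xi_i$ is a sum of martingale differences, and
$$\mathrm E[\xi_i^2]=\frac{1-\theta}\theta\,\mathrm E|A_i\cap C_i|\le\eta_i^2.$$
In particular, $\mathrm E|\xi_i|\le\eta_i$. In Step 1 we have $a_i-k_i/\theta=(a_i-|A_i|)+r_i-\xi_i$, so
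$$r_i-|\xi_i|\le\hat r_i\le(a_i-|A_i|)+r_i+|\xi_i|.\tag{6}$$

*Mean.* Fix $e\in U$, and let $l=\max I(e)$. For $i\in I(e)$ with $i<l$, the conditional expected weight given to $e$ in iteration $i$ is $p_i\mathbf 1(e\notin C_i)$. This is also the conditional probability that $e$ enters $C$ in that iteration. In iteration $l$, the conditional expected weight is $\mathbf 1(e\notin C_l)$. Thus
$$\mathrm E[Z_e]=P(e\in C_l)+P(e\notin C_l)=1.$$

*Second moment.* Let $Y_i$ be the weight assigned in iteration $i$ if the drawn element has $\max I(e)=i$, and let $Y_i=0$ otherwise. Put $Y=\sum_iY_i$. The sets $R$ are disjoint, so the remaining weights total at most $|U|$. Hence $Z\le|U|+Y$.

Let $u_i=|\{e\in U:\max I(e)=i\}|$. These numbers are deterministic and sum to $|U|$. Each uncovered element of $A_i$ is drawn with conditional probability $p_i/r_i$. Therefore
$$\mathrm E[Y_i\mid\mathcal F_i]\le u_i,\qquad\mathrm E[Y_i^2\mid\mathcal F_i]\le u_ir_i/p_i.$$
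By (6),
$$\frac{r_i}{p_i}\le r_i+\frac{\tau r_i}{\hat r_i+\eta_i}\le|U|+\tau\Big(1+\frac{|\xi_i|}{\eta_i}\Big).$$
It follows that $\mathrm E[Y_i^2]\le u_i(|U|+2\tau)$. For $i<j$, conditioning on $\mathcal F_j$ gives $\mathrm E[Y_iY_j]\le u_iu_j$. Thus $\mathrm E[Y]\le|U|$ and $\mathrm E[Y^2]\le2|U|^2+2\tau|U|$, which imply (2).

*Cost.* An opening with $r_i\ge1/\theta$ adds at least $1/\theta$ elements to $C$. There are at most $\theta|U|$ such openings.

If $r_i<1/\theta$, then $r_i\le\eta_i$, because also $r_i\le a_i$. By (6),
$$\mathrm E[p_i\mathbf 1(r_i<1/\theta)]\le(a_i-|A_i|+3\eta_i)/\tau.$$
Each opening causes at most one probe in Step 4. Step 3 makes at most $\theta|U|$ probes in expectation over the whole pass. Adding these bounds gives (3). ∎

### A.2. Proof of Theorem 4.1

By construction, both nodes of each weighted pair have been queried. Below, the hypothesis $t\ge T$ is used only for second moments and costs.

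*Method 1.* The mean and second moment follow from Theorem 3.1 with $U=\mathbf S^{(2)}$. We have $\sum_x\sqrt{a_x}\le3m$. By Lemma A.1,
$$\sum_x(a_x-|A_x|)\le\sum_x(\hat d_x^2-d_x^2)\le3\delta\sum_xd_x^2\le9\delta m\sqrt t.$$
So (3) is $O\big(\theta t+m/(t\sqrt\theta)+\delta m/\sqrt t\big)=O(q_1)$.

*Method 2: mean.* Condition on $Q_0$. A pair of heavy nodes receives weight $\rho^{-2}$ with probability $\rho^2$. Every other pair receives its weight through exactly one endpoint: the first if it is light, and otherwise the second. That endpoint lies in $Q_3$ with probability $\sigma$. When it does, the expected weight is $1/\sigma$ by Theorem 3.1.

*Method 2: second moment.* Let $H$ be the set of heavy nodes, so that $\mathrm E|H|\le\sum_v\rho D(v)=\rho T$. Let $W$ be the total weight of the pairs within $H$. Expand $W^2$ according to whether two pairs agree in both coordinates, in one, or in neither. This gives
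$$\mathrm E[W^2\mid Q_0]\le T/\rho^2+2|H|T/\rho+T^2.$$
By (4), $\mathrm E[W^2]\le4t^2$.

The union passed to RS has size $|U|=\sum_vD(v)\mathbf 1(v\in Q_3,\ v\text{ light})$. A node $v$ is light with probability at most $e^{-\rho D(v)}$. Since $\sigma T\le\sigma t=\tau=1/\rho$, we obtain $\mathrm E|U|\le\tau$ and
$$\mathrm E|U|^2\le\sigma^2T^2+\sigma\sum_vD(v)^2e^{-\rho D(v)}\le\sigma^2T^2+\sigma T/\rho\le2\tau^2.$$
By (2), $\mathrm E[Z^2]\le12\tau^2$. The pairs not within $H$ have total weight at most $2Z/\sigma$, whose second moment is at most $48t^2$.

*Method 2: cost.* The four node sets cost $(3\rho+\sigma)n\le4b$ queries in expectation. We bound the three parts of (3) in turn. First, $\theta\,\mathrm E|U|\le b$.

If $d_x=1$, then $\hat d_x=1$. Hence $\hat d_x-d_x\le2\delta(d_x-1)$ for all $x$. Since $|A_{v,x}|=d_x-1\le D(v)$, we get
$$a_{v,x}\le2D(v),\qquad a_{v,x}-|A_{v,x}|\le2\delta D(v).$$
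Using $\sqrt{2y}\,e^{-y}\le1$ and $2ye^{-y}\le1$, the other two parts satisfy
$$\frac1{\tau\sqrt\theta}\,\mathrm E\sum\sqrt{a_{v,x}}\le\frac\sigma{\tau\sqrt\theta}\sum_vd_v\sqrt{2D(v)}\,e^{-\rho D(v)}\le\frac{2\sigma m}{\sqrt b}=\frac{2nm}{tb^{3/2}}\le2b,$$
$$\frac1\tau\,\mathrm E\sum(a_{v,x}-|A_{v,x}|)\le\rho\sigma\sum_v2\delta d_vD(v)e^{-\rho D(v)}\le2\delta\sigma m=\frac{2\delta nm}{tb}\le2b.$$
The expected cost is therefore $O(b)=O(q_2)$.

*Method 3.* Each pair has expected weight one. The total weight has variance at most $n^2T/\lceil q_3\rceil\le tT$. The cost is at most $2\lceil q_3\rceil\le4q_3$. ∎

### A.3. Proof of Theorem 4.2

The final runs are fresh, so unbiasedness follows from Theorem 4.1, whichever $t$ is selected.

By Markov's inequality, a guess $t$ is accepted with probability at most $4T/t$. The probability of accepting any $t>160T$ is therefore at most $1/20$.

Let $t^*$ be the guess in $[T,2T)$. It is on the list because $m\le T<n^2$. If it is reached, Chebyshev's inequality shows that it is rejected with probability $O(1/L)$, which is at most $1/20$ for large $L$. Outside these two events, the selected guess lies in $[T,160T]$.

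The function $q$ is decreasing and satisfies $q(2t)\le2^{-1/3}q(t)$. Hence the guesses down to $t^*$ cost $O(q(T))$ in expectation. Given a selected guess in $[T,160T]$, the final runs cost $O(q(T)/\epsilon^2)$ in expectation. By Markov's inequality, each cost exceeds twenty times its bound with probability at most $1/20$.

Let $W_k$ be the weight of the $k$-th class in one run. The weights are nonnegative, so
$$\sum_k\mathrm{Var}[W_k]\le\mathrm E\Big[\Big(\sum_kW_k\Big)^2\Big]=O(T^2).$$
For large $L'$, with probability at least $9/10$, both $|\hat T-T|$ and $\|(\hat T_k-T_k)_k\|_2$ are at most $\epsilon T/4$. In that case
$$\|\hat{\boldsymbol\omega}-\boldsymbol\omega\|_2\le\frac{\|(\hat T_k-T_k)_k\|_2+|\hat T-T|}{\hat T}\le\epsilon.$$
The failure probabilities total at most $3/10$. ∎

### A.4. Proof of Theorem 5.1

*Parameters.* Write $q=q(t)$, and define
$$s_0=\max\Big\{\frac tn,\frac{\lambda(q)t}m\Big\},\qquad\ell_0=\frac t{s_0^2},\qquad g_0=\frac{qt}m,\qquad h_0=\frac{s_0}{g_0}.$$
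From $q\le q_1,q_2,q_3$, from $t\le n^2$, and from (1), we have $s_0\le\sqrt t$ and $qs_0\le n$. Moreover, $g_0\ge q$ and $h_0\ge\min\{\sqrt q,1/\delta\}\ge1$.

We have $\ell_0\ge1$, and we check that $\ell_0\le q$ in three cases.

- If $q=q_1$, then $s_0=\sqrt t$.
- If $q=q_2$, then $s_0^2\ge(t/n)(n/q)=t/q$.
- If $q=q_3$, then $s_0^2\ge t^2/n^2=t/q$.

Round the parameters by setting
$$K=2\lfloor q/2\rfloor,\quad\ell=\lceil\ell_0\rceil,\quad h=4\lceil h_0\rceil,\quad g=2\ell\lceil g_0/(2\ell)\rceil,\quad s=hg.$$
Each changes by at most a constant factor. For large $q_0$ we obtain
$$\ell s^2=\Theta(t),\quad\ell shK=\Theta(m),\quad Ks=O(n),\quad\ell=O(K),\quad4\le K\le g.\tag{7}$$

If $h\ge\sqrt K$, draw $(J,X)$ as in Lemma A.2, and call this the *exact case*. Otherwise $h\ge1/\delta$. Then draw $J$ uniformly and let $X$ be the all-ones $K\times s$ matrix, and call this the *rounded case*. In both cases row $J$ has $y\ge s/4\ge g$ ones. Finally, draw an independent fair bit $w$.

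*Base graph.* Let $i\in\{1,\dots,K\}$, $c\in\{1,\dots,h\}$ and $z\in\{0,1\}$.

- There are $2\ell$ *blocks*, numbered $\beta=1,\dots,2\ell$. Block $\beta$ has $s$ *column nodes* $(\beta,j)$ and $2hK$ *row nodes* $(\beta,i,c,z)$. Join $(\beta,i,c,z)$ to $(\beta,j)$ when $X_{ij}=1$.
- For each $(i,c,z)$ there is a *cell* $P_{i,c,z}$ of $g$ *pool nodes*. Row and pool nodes with index $i$ have *type* $i$. Row nodes of type $J$ are called *hubs*.
- For $i\ne J$, join $P_{i,c,0}$ to $P_{i,c,1}$ by $g/(2\ell)$ fixed disjoint complete bipartite graphs, each with $2\ell$ nodes per side.
- Join the hub $(\beta,J,c,z)$ to all of $P_{J,c,z}$ if $w=1$, and to all of $P_{J,c,\beta\bmod2}$ if $w=0$.

To make the graph connected, add a path of $\max\{n,n'\}$ new nodes, where $n'$ is the number of base nodes. Match the base nodes to the first $n'$ path nodes in a fixed order: row nodes, then column nodes, then pool nodes. All profiles are empty.

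*Common table.* Every pool node has degree $2\ell+1$. The degrees of column and path nodes do not depend on $(J,X,w)$. In the exact case, every row node has degree $s/2+1$, so the exact table is common to all outcomes.

In the rounded case, hubs have degree $s+g+1$ and other row nodes have degree $s+1$. List $s+g+1$ for all row nodes, which is valid because $g=s/h\le\delta s$. In both cases the numbers of nodes and edges are fixed, and by (7) they are $\Theta(n)$ and $\Theta(m)$.

*Number of pairs.* The pairs in $\mathbf S^{(2)}$ fall into five classes.

- Pairs within a block number $O(\ell s^2)$, since $hK\le s$.
- Pairs of pool nodes number $O(Ks\ell+sg)$.
- Pairs of hubs in different blocks number $O(h\ell^2)$.
- Pairs of a pool node and a column node number $O(\ell s^2)$.
- Pairs containing a path node number $O(m)$.

By (7), $T=O(t)$.

*Effect of $w$.* Fix $(J,X)$. Only the edges between hubs and pool nodes depend on $w$. These edges lie on two-edge paths for four kinds of pairs.

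1. *A pool node and a column node.* When $w=1$, each of the $2s$ pool nodes of type $J$ is adjacent to one hub in every block. When $w=0$, it is adjacent to two hubs in each of $\ell$ blocks. Put $\Pi=4\ell sy\ge\ell s^2$. For $w=1$ there are $2\Pi$ such ordered pairs, each with one mutual neighbor. For $w=0$ there are $\Pi$, each with two.
2. *Two pool nodes of type $J$.* For either $w$, they have $2\ell$ mutual neighbors if they share a cell, and none otherwise.
3. *Two hubs.* Hubs in the same block always have at least $y>2$ mutual neighbors. A hub has $2\ell-1$ partners among the hubs of other blocks when $w=1$, and $2\ell-2$ when $w=0$. Each such pair has $g>2$ mutual neighbors.
4. *A base node and a path node.* Each hub–pool edge gives four such ordered pairs. By the order of attachment, each has exactly one mutual neighbor. Their number does not depend on $w$.

Let $T^{w}$ be the number of two-hop pairs, and let $M^{w}$ be the number with exactly two mutual neighbors. We have shown that
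$$T^{1}\ge T^{0}+\Pi,\qquad M^{0}=M^{1}+\Pi.\tag{8}$$
Both $T^0$ and $T^1$ are $\Theta(t)$. Furthermore, $T^{1}/T^{0}-1$ and $M^{0}/T^{0}-M^{1}/T^{1}$ are both at least $\Pi/T^{0}=\Omega(1)$. For small $\epsilon_0$, no answer to either task is correct for both values of $w$.

*Indistinguishability.* Fix the method's random choices. Replies for path nodes are fixed. The reply for a column node is determined by one column of $X$. The reply for a node of type $i\ne J$ is determined by row $i$. We can therefore simulate the method, up to its first query of type $J$, by reading one row or column per query. A query of type $i$ reads row $i$.

Suppose that there are at most $B\le K/4000$ queries. In the exact case, Lemma A.2 shows that a query of type $J$ occurs with probability less than $1/4$. In the rounded case, this probability is at most $B/K$.

If no such query occurs, the output is the same for both values of $w$. The average success probability is thus at most $1/2+1/8<2/3$. Since $K\ge q/2$, we may take $c_0=1/8000$. ∎

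### A.5. Proof of Theorem 6.1

Since $T\ge m$, we have $q_2\le\max\{n^{2/5},\sqrt{\delta n}\}$ and $q_1\le\max\{m^{1/3},\delta\sqrt m\}$ at $t=T$. Theorem 4.2 gives both upper bounds.

For the first lower bound, take $m=t=n^{3/2}$ in Theorem 5.1. Then $q_1,q_3\ge\sqrt n\ge q_2$, so $q=\max\{n^{2/5},\sqrt{\delta n}\}$. For the second, take $n=m=t$, which gives $q=q_1=\max\{m^{1/3},\delta\sqrt m\}$. Reducing the free parameter by a constant factor meets the stated limit on nodes or edges. ∎

### A.6. Proof of Theorem 6.2

One query reveals the exact table of a regular graph, so Theorem 6.1 gives the upper bound.

For the lower bound, take the base graph of Section A.4 in the exact case. Let $K$ be large and even, and set $\ell=K$, $g=2K$ and $h=4\lceil\sqrt K\rceil$. Partition the nodes into $O(K)$ groups of four kinds:

- the row nodes of one block;
- the first $g$ column nodes of one block;
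- the remaining column nodes of one block;
- the pool nodes of one type.

Each group has an even size $k\le2s$. Its nodes have a common degree $d\in[1,s/2]$ that does not depend on $(J,X,w)$.

For each group, create a clique on $4s+1$ new nodes, and call $4s-d$ of them *ports*. Delete a fixed $k$-regular graph on the ports, which exists because $k$ is even and $k<4s-d$. Join every port to the whole group. Finally, in the $a$-th clique delete an edge $(x_a,y_a)$ between two non-ports, and add the edges $(y_a,x_{a+1})$ cyclically. The result is connected and $4s$-regular, with $\Theta(Ks)=\Theta(K^{5/2})$ nodes.

Group each block, and the pool nodes of each type, with their cliques. This gives $O(K)$ parts of $O(s)$ nodes each. There are $O(Ks)$ edges between parts, and each lies on $O(s)$ two-edge paths. Hence $T=O(Ks^2)=O(\Pi)$.

Hub–pool edges now affect two further kinds of pairs. A hub and a port of the type-$J$ pool group have $g$ mutual neighbors for either $w$. Pairs of a pool node and a port of a row group behave like the pairs in item 1 of Section A.4, so they only increase $\Pi$. Pairs within a group gain a fixed number of mutual neighbors, which does not change the comparisons in items 2 and 3. Thus (8) holds with a larger $\Pi$.

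All new nodes have fixed replies. The indistinguishability argument therefore applies unchanged and gives the lower bound $\Omega(K)=\Omega(n^{2/5})$. ∎

### A.7. Proof of Theorem 6.3

*Upper bound.* First, repeatedly open a set with a nonzero residual and probe all its new elements. Every covered element is probed, so all residuals are known exactly. Abandon this stage as soon as more than $N^{2/3}$ elements have been seen. After $O(N^{2/3})$ operations, we know either $U$ itself or that $|U|>N^{2/3}$.

In the latter case, for a guess $t$ put
$$b(t)=\Big(\sum_i\sqrt{|A_i|/t}\Big)^{2/3},$$
and run RS afresh with $\tau=t$ and $\theta=\min\{1,b(t)/t\}$. For $t\ge|U|$ we have $b(t)\le N^{2/3}<t$. Theorem 3.1 then gives mean $|U|$, second moment $O(t^2)$, and expected cost $O(b(t))$. Since $b(2t)=2^{-1/3}b(t)$, the argument of Section A.3 applies to guesses starting from $\sum_i|A_i|$. The total cost is $O(N^{2/3}/\epsilon^2)$.

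*Lower bound.* Draw $(J,X)$ as in Lemma A.2, with $g=K$ and $h=4\lceil\sqrt K\rceil$, and draw a fair bit $w$. Define $2hK=\Theta(K^{3/2})$ sets
$$A_{i,c,z}=\{j:X_{ij}=1\},\qquad 1\le i\le K,\quad 1\le c\le h,\quad z\in\{0,1\}.$$
Take disjoint cells $P_{c,z}$ of $g$ new elements each. Add $P_{c,z}$ to $A_{J,c,z}$ if $w=1$, and add $P_{c,0}$ to it if $w=0$.

Every set now has size $s/2$. The union has size $3s$ when $w=1$, and $2s$ when $w=0$. Until a set with index $J$ is opened, each operation is answered by one row or column of $X$, independently of $w$. By Lemma A.2, a method with at most $K/4000$ operations achieves relative error $1/10$ with probability at most $5/8$. This gives the bound $\Omega(N^{2/3})$. ∎
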